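\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\def\d{\delta}
\def\e{\varepsilon}
\def\k{\kappa}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\one{\mathbf{1}}
\newcommand{\headings}[1]{\vskip .3cm \noindent \textbf{#1} \hskip .4cm}

\begin{document}

\title{On the Long-Run Value of Knowing the Past in Dynamic Persuasion:
A Bernoulli Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\footnotesize
In Markovian persuasion with an ergodic chain, the receiver's initial
information is of no consequence to a patient sender. We ask which state
processes share this property. Let $X$ be a finite-valued stationary ergodic
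process. We consider all persuasion problems with continuous payoffs whose
state is formed from recent values of independent copies of $X$ and from one
further independent stationary process. We compare a receiver who knows the
past of the copies with one who does not. The sender sees the states $L$
stages ahead.

If $X$ is isomorphic to a Bernoulli shift, then in every problem the patient
sender's loss tends to $0$ as $L\to\infty$, and equals $0$ for $L=\infty$.
For every other $X$, even one with a trivial tail, there are problems with
payoffs in $[0,1]$, involving a fixed secret bit, in which her value drops
from $1$ to an arbitrarily small number, whatever $L$ is. For $L=\infty$ we
bound the loss at each discount factor in terms of a discounted Ornstein
distance, and show that in one problem the two are equal. We also construct a
Bernoulli example in which the loss is positive for every finite $L$. The
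results carry over to zero-sum repeated games with incomplete information on
one side.}

\vskip .2cm
\noindent{\footnotesize \textbf{MSC2020 Subject Classification:}
91A25, 91A27, 91A28, 37A35}
\end{abstract}

\section{Introduction}

\textbf{Patience and initial information.}
A sender observes an evolving state and commits to a way of reporting on it.
A receiver acts at every stage according to his current belief. This dynamic
form of the problem of Kamenica and Gentzkow \cite{KG} has been studied for
finite Markov chains by Ely \cite{Ely}, by Renault, Solan and Vieille
\cite{RSV17}, and by Lehrer and Shaiderman \cite{MP,MPwSR}. The basic limit
theorem of the model says that for an irreducible aperiodic chain, the
discounted values converge to a number that does not depend on the prior
\cite{MP}.

Shaiderman \cite{Sh} describes this convergence by two trajectories. The value
$\Phi(\d)$ against a receiver who starts with no information is non-increasing
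in the discount factor $\d$. The value $\Psi(\d)$ against a receiver who is
told the initial state is non-decreasing \cite{MPwSR}. For ergodic chains the
two meet in the limit, and \cite{Sh} bounds their distance through the mixing
time. For periodic chains they may stay apart. A similar principle governs
zero-sum Markov chain games \cite{Renault,GR}: information on the recurrence
class and the phase has lasting value, and all other information has none.

These results suggest that information which eventually stops helping to
forecast the state also stops having strategic value. Finite Markov chains
cannot test this explanation, because for them all the usual notions of mixing
coincide. We test it on general stationary processes and find that it is
false. The dividing line is instead the Bernoulli property of Ornstein's
isomorphism theory.

\textbf{The main results.}
Fix a finite-valued stationary ergodic process $X$. In a \emph{problem built
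on $X$}, the state consists of the last few values of finitely many
independent copies of $X$, together with the current value of an independent
finite-valued stationary process. The sender's payoff is a continuous function
of the receiver's belief. She sees the states $L$ stages in advance, the usual
model being $L=0$. Let $\Delta_L$ be what she loses, as $\d\to1$, when the
receiver knows the past of the copies.

Theorem \ref{Thm1} is a dichotomy. If $X$ is a $B$-process, that is, a
stationary coding of an i.i.d.\ sequence, then
$\lim_{L\to\infty}\Delta_L=\Delta_\infty=0$ in every problem built on $X$.
Otherwise there are problems with payoffs in $[0,1]$ in which $\Delta_L$ is
arbitrarily close to $1$, for all $L$ at once. In these problems the sender
must pass on the news from one of two sources without revealing which source
she is using. The second alternative includes processes whose past is
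asymptotically useless for forecasting.

Theorem \ref{Thm2} gives the rate for $L=\infty$. The distance between the two
trajectories is controlled by a discounted version of Ornstein's
$\bar d$-distance between the futures of two independent pasts. In the
simplest two-source problem it equals that distance at every discount factor.

Theorem \ref{Thm3} shows that the limit in $L$ cannot be omitted from Theorem
\ref{Thm1}. It exhibits a $B$-process and a problem with $\Delta_L>0$ for
every finite $L$. For a sender without foresight, the Bernoulli property is
therefore necessary but not sufficient for the loss to vanish in all problems.

\textbf{The technique.}
We translate between signaling policies and couplings. Given a coupling, the
sender can replace the true states by nearby fictitious ones that are
independent of what the receiver knows. This plays the part of the memory
erasures in \cite{Sh}. Conversely, a successful policy in a two-source problem
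yields a coupling. The main work is a zero-one law for couplings (Proposition
\ref{Prop1}), by which agreement on a small but fixed share of long time
windows already forces the Bernoulli property.

\textbf{Connection to zero-sum repeated games with incomplete information.}
Theorem \ref{Thm4} transfers the three results to the model of Aumann and
Maschler \cite{AM} and Renault \cite{Renault}, with states as above. Thus,
beyond finite Markov chains, the split between long-term and short-term
information used in \cite{Renault,GR} cannot be based on the tail
$\sigma$-field.

\textbf{Additional related literature.}
The $\bar d$-distance and the characterizations of $B$-processes are due to
Ornstein \cite{Ornstein} and Ornstein and Weiss \cite{OW}; see Shields
\cite{Shields}. Our Lemmas \ref{LemGood} and \ref{LemPred} are standard
entropy arguments from that theory.

The closest negative result we know is due to van Handel \cite{vH}. He
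constructs a process with a trivial tail and a noisy observation channel under
which the filter never forgets the remote past. His process and channel are
specially chosen. Here the process is an arbitrary non-Bernoulli one, and the
sender optimizes over all channels. Hoffman and Rudolph \cite{HR1,HR2} showed
that couplings which respect time can be weaker than unrestricted ones.
Theorem \ref{Thm3} is in that spirit, but needs its own construction, since
the sender may withhold data rather than couple it.

Fictitious state sequences are used for Markov chains by Neyman \cite{Neyman}
and in \cite{RSV13}. A player who foresees the states appears in \cite{GHN}.
Values of games are used to measure distances between information structures
in \cite{GPR}.

\textbf{Organization of the paper.}
Sections \ref{SecModel} and \ref{SecMain} contain the model and the results.
Section \ref{SecTool} collects the common tools. Sections
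\ref{SecP1}--\ref{SecP4} prove the four theorems in order. Appendix
\ref{AppA} treats three examples.

\section{The Persuasion Model}\label{SecModel}

\subsection{The Dynamics of the State}

Throughout, $X=(X_n)_{n\in\mathbb Z}$ is a stationary ergodic process with
values in a finite set $A$. We write $X_{(s,t]}=(X_{s+1},\dots,X_t)$, and call
$X_{\le0}$ the \emph{past}. The law of $(X_n)_{n\ge1}$ given $X_{\le 0}=x$ is
denoted by $P_x$. The law of $X_{(0,N]}$ is $P^N$, and its law given
$X_{\le0}=x$ is $P_x^N$.

A \emph{problem built on $X$} is specified by the following data.
\begin{itemize}
\item A vector $\bX=(X^1,\dots,X^r)$ of $r\ge1$ independent copies of $X$.
\item A finite-valued stationary process $Z$, independent of $\bX$ and not
necessarily ergodic.
\item A window length $m\ge1$. The \emph{state} at stage $n$ is
$\theta_n=(Z_n,\bX_{(n-m,n]})$, an element of a finite set $K$.
\item A continuous function $u:\Delta(K)\to\mathbb R$.
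\end{itemize}
As usual, $u(p)$ is the sender's expected stage payoff when the receiver acts
on the belief $p$. We write $\|\cdot\|$ for total variation distance. We fix a
continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with
$\omega(0)=0$ and $|u(p)-u(q)|\le\omega(\|p-q\|)$.

\subsection{The Sender's Information Provision}

Let $L\in\{0,1,\dots,\infty\}$. In a \emph{policy with foresight $L$}, the
signal $s_n$ of stage $n\ge1$ is a measurable function of
$(Z_t,\bX_t)_{t\le n+L}$ and of an independent private randomization. Signals
take values in a standard Borel space. The sender commits to her policy and
the receiver knows it. Up to a shift of time, a finite $L$ describes a sender
who observes the states as they occur and a receiver whose decisions concern
the state of $L$ stages earlier.

\subsection{The Two Trajectories}

The posterior $p_n$ of the \emph{uninformed} receiver is the law of $\theta_n$
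given $s_1,\dots,s_n$. That of the \emph{informed} receiver is the law of
$\theta_n$ given $\bX_{\le0},s_1,\dots,s_n$. Neither has initial information
on $Z$. The sender maximizes
\[
(1-\d)\sum_{n\ge1}\d^{n-1}\,\EE\,u(p_n)
\]
over policies with foresight $L$. The supremum is denoted by $\Phi_L(\d)$ for
the uninformed receiver and by $\Psi_L(\d)$ for the informed one. Both are
non-decreasing in $L$. Since the sender can disclose the past,
$\Psi_L\le\Phi_L$. Our object of study is
\[
\Delta_L:=\limsup_{\d\to1^-}\,\bigl(\Phi_L(\d)-\Psi_L(\d)\bigr).
\]

Suppose that $X$ is a Markov chain, $r=m=1$, and $Z$ is trivial. Then $\Phi_0$
is the trajectory $\Phi$ of \cite{Sh}. By Lemma 1 of that paper, $\Psi_0$
differs from its trajectory $\Psi$ by $O(1-\d)$.

\section{Main Results}\label{SecMain}

\subsection{The Dichotomy}

A finite-valued process is a \emph{$B$-process} if it has the law of
$\bigl(f((U_{n+t})_{t\in\mathbb Z})\bigr)_{n\in\mathbb Z}$ for some i.i.d.\
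sequence $(U_t)$ and some measurable $f$. By Ornstein's theory, these are
exactly the finite-valued processes that are isomorphic to a Bernoulli shift.

The \emph{source problem} $\cS(r,m)$ uses $2r$ copies of $X$. They are divided
into two \emph{sources} $\bY^0$ and $\bY^1$ of $r$ copies each. The process
$Z$ is constant in time and equals a fair bit $\k$, the identity of the
sender's source. The \emph{news} from source $k$ at stage $n$ is
$W_n^k=\bY^k_{(n-m,n]}$, so the state is $(\k,W_n^0,W_n^1)$. The payoff is
\begin{equation}\label{EqU}
u(p)=2\Bigl(\min_{k\in\{0,1\}}p(\k=k)-\min_{b\in A^{rm}}p(W^\k\ne b)\Bigr)^+
\in[0,1].
\end{equation}
The sender earns $1$ when the receiver is sure of her news and regards the two
sources as equally likely.\footnote{This $u$ arises from a receiver with
finitely many actions. It is continuous, and affine on each cell of an
arrangement of hyperplanes $\{g_i=0\}$. Let the actions be the
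full-dimensional cells. Give the receiver the utility $\sum_i\pm g_i$, with
the signs that the $g_i$ have on the chosen cell, and give the sender the
corresponding affine piece of $u$.}

\begin{theorem}\label{Thm1}
Let $X$ be a finite-valued stationary ergodic process.
\begin{itemize}
\item[\emph{(a)}] If $X$ is a $B$-process, then in every problem built on $X$,
\[
\lim_{L\to\infty}\Delta_L=0\qquad\text{and}\qquad\Delta_\infty=0.
\]
\item[\emph{(b)}] If $X$ is not a $B$-process, then for every $\e>0$ there are
$r,m$ such that in $\cS(r,m)$, for every $L\in\{0,1,\dots,\infty\}$,
\[
\Phi_L\equiv1\qquad\text{and}\qquad\limsup_{\d\to1^-}\Psi_L(\d)\le\e.
\]
\end{itemize}
\end{theorem}

In particular, the supremum of $\Delta_\infty$ over problems with payoffs in
$[0,1]$ is either $0$ or $1$, and it is an isomorphism invariant of $X$. Part
(b) covers the usual sender with $L=0$. It applies to some processes with a
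trivial tail (Appendix \ref{AppA}). For those, the receiver's initial
information is independent of the secret and becomes useless for predicting
the state, yet it costs a patient sender almost all of her payoff.

\headings{The Idea Behind Part (b)}
Suppose that the sender earns more than $a>0$ in every source problem. Her
policies then couple a future conditioned on the past with an unconditioned
future, so that the two agree on a share $a$ of the long windows. When $r$ is
large, the event of agreement in a given window is nearly independent of the
data of a typical single copy. This lets us glue two such couplings. We find
that \emph{any} two laws with the local statistics and entropy of $X$ can be
made to agree on a share $a^2/2$ of the long windows. Conditional on those
windows, the remaining ones still have the local statistics and entropy of
$X$. Hence the largest distance $D$ between such laws satisfies
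$D\le(1-a^2/2)D$, and must vanish.

\subsection{The Rate of Convergence Under Full Foresight}

Let $x$ and $y$ be independent pasts, and define
\[
d(\d):=\EE\Bigl[\min\;(1-\d)\sum_{n\ge1}\d^{n-1}\,\PP(Y_n\ne Y'_n)\Bigr],
\]
where the minimum is over the couplings $(Y,Y')$ of $P_x$ and $P_y$.

\begin{theorem}\label{Thm2}
Let $X$ be a finite-valued stationary ergodic process and let $\d\in[0,1)$. In
every problem built on $X$,
\[
\Phi_\infty(\d)-\Psi_\infty(\d)\le\omega\bigl((m-1)(1-\d)+rm\,d(\d)\bigr).
\]
In the problem $\cS(1,1)$ we have $\Phi_\infty(\d)-\Psi_\infty(\d)=d(\d)$.
\end{theorem}

Note that $d(\d)\ge(1-\d)\,\EE\|P_x^1-P_y^1\|$, and this expectation is
positive unless $X$ is i.i.d. So for every other $X$, the worst order of
$\Phi_\infty-\Psi_\infty$ among problems with Lipschitz payoffs is exactly
$d(\d)$.

\subsection{The Role of Foresight}

\begin{theorem}\label{Thm3}
There is a finite-valued $B$-process for which, in the problem $\cS(1,1)$, we
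have $\Delta_L>0$ for every finite $L$.
\end{theorem}

For an i.i.d.\ process, $\Delta_0=0$ in every problem (Appendix \ref{AppA}).
Hence the class of processes with this property is not invariant under
isomorphism, and lies strictly inside the class of $B$-processes. We do not
characterize it. We also leave open whether Theorem \ref{Thm1}(b) has a
counterpart with a trivial $Z$.

\subsection{Application to Zero-Sum Repeated Games}

A \emph{game built on $X$} has the states $\theta_n$ of Section
\ref{SecModel}, finite action sets $I$ and $J$, and a payoff function
$G:K\times I\times J\to\mathbb R$. Actions are chosen simultaneously and then
announced. Payoffs are not announced. Player 1, the maximizer, has the
information of a sender with foresight $L$. Player 2 has the initial
information of one of the two receivers. Here $\Phi_L(\d)$ and $\Psi_L(\d)$
denote the corresponding $\d$-discounted maxmin values.

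In the \emph{source game} with parameters $r,m$, the state is as in
$\cS(r,m)$. Player 1 either passes or announces some $b\in A^{rm}$. Player 2
chooses a map $j:A^{rm}\to\{0,1\}$. The payoff is $0$ after a pass, and is
otherwise $2\cdot\one\{j(b)\ne\k\}-2\cdot\one\{b\ne W^\k\}$.

\begin{theorem}\label{Thm4}
Theorems \ref{Thm1}, \ref{Thm2} and \ref{Thm3} hold for games built on $X$,
with source games in place of source problems and with
$\omega(t)=(\max G-\min G)\,t$.
\end{theorem}

\section{The Toolbox}\label{SecTool}

\subsection{Facts from Ergodic Theory}

Logarithms are natural, $H$ denotes Shannon entropy, and $h$ is the entropy
rate of $X$. For $Q,Q'\in\Delta(A^n)$, let $\bar d(Q,Q')$ be the minimum of
$\frac1n\sum_{t\le n}\PP(Y_t\ne Y'_t)$ over the couplings $(Y,Y')$ of $Q$ and
$Q'$. This is a metric. Set
\[
\beta_N:=\EE\,\bar d(P_x^N,P^N),
\]
where $x$ is a random past. We use two classical facts
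\cite{Ornstein,OW}; see also \cite[Chapter IV]{Shields}.
\begin{itemize}
\item[(F1)] A finite-valued stationary ergodic process is a $B$-process if and
only if it is \emph{very weak Bernoulli}, that is, $\inf_N\beta_N=0$.
\item[(F2)] A stationary irreducible aperiodic finite Markov chain is a
$B$-process.
\end{itemize}
Couplings that depend on pasts are always chosen measurably. This is possible
because they are selected from non-empty compact sets that depend measurably
on the marginals.

\subsection{Monotonicity}

The first lemma extends Theorem 1 of \cite{Sh}. Its proof combines the memory
restoration of that paper with Sorin's identity
\cite[Proposition 3.11]{Sorin}.

\begin{lemma}\label{LemMono}
In every problem and for every $L$, the function $\Phi_L$ is non-increasing.
In particular, $v_L:=\lim_{\d\to1^-}\Phi_L(\d)$ exists.
\end{lemma}

\begin{proof}
Take a policy with expected stage payoffs $(a_n)$, and let $t\ge0$. The sender
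knows the past, so she can run the policy as if it had started $t$ stages
earlier, and attach the $t$ missing signals to her first one. By stationarity
she then earns $a_{n+t}$ at stage $n$. Hence
$(1-\d)\sum_n\d^{n-1}a_{n+t}\le\Phi_L(\d)$. For $\d<\d'<1$ we have
\[
(1-\d')\sum_{n\ge1}\d'^{\,n-1}a_n
=\sum_{t\ge0}\lambda_t\,(1-\d)\sum_{n\ge1}\d^{n-1}a_{n+t},
\]
where $\lambda_0=\frac{1-\d'}{1-\d}$ and
$\lambda_t=\lambda_0(\d'-\d)\d'^{\,t-1}$ for $t\ge1$. These weights are
non-negative and sum to $1$, so $\Phi_L(\d')\le\Phi_L(\d)$.
\end{proof}

\subsection{From Couplings to Policies}

An \emph{imitation with foresight $N\le\infty$} is a process
$\tilde X=(\tilde X_n)_{n\in\mathbb Z}$ with three properties. It has the law
of $X$. It is independent of $X_{\le0}$. For each $n\ge1$, the sequence
$\tilde X_{\le n}$ is a function of $X_{\le n+N}$ and of an independent
randomization. The \emph{error} of the imitation is
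\[
e(\d)=(1-\d)\sum_{n\ge1}\d^{n-1}\,\PP(\tilde X_n\ne X_n).
\]

\begin{lemma}\label{LemImit}
Given an imitation with foresight $N$ and error $e$, in every problem
\[
\Psi_{L+N}(\d)\ge\Phi_L(\d)-\omega\bigl((m-1)(1-\d)+rm\,e(\d)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be a policy with foresight $L$. The sender imitates the $r$
copies independently, obtaining $\tilde\bX$, and applies $\sigma$ to
$(Z,\tilde\bX)$. This is a policy with foresight $L+N$.

Let $\tilde\theta_n$ be the state formed from $(Z,\tilde\bX)$, and let
$\tilde p_n$ be its law given $\bX_{\le0},s_1,\dots,s_n$. The fictitious
states and the signals are jointly independent of $\bX_{\le0}$. So
$\tilde p_n$ is distributed as the uninformed receiver's posterior under
$\sigma$. The informed receiver's true posterior satisfies
$\EE\|p_n-\tilde p_n\|\le\PP(\theta_n\ne\tilde\theta_n)$. For $n\ge m$ this
probability is at most $r\sum_{i=0}^{m-1}\PP(X_{n-i}\ne\tilde X_{n-i})$.
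Therefore
\begin{equation}\label{EqMismatch}
(1-\d)\sum_{n\ge1}\d^{n-1}\,\PP(\theta_n\ne\tilde\theta_n)
\le(m-1)(1-\d)+rm\,e(\d).
\end{equation}
Jensen's inequality for $\omega$ finishes the proof.
\end{proof}

\subsection{From Policies to Couplings}

In a source problem $\Phi_L\equiv1$. Indeed, the signals $s_n=W_n^\k$ reveal
the news, and their joint law does not depend on $\k$.

Now fix any policy against the informed receiver. If $u(p_n)>0$, let $b_n$ be
the first minimizer $b$ in \eqref{EqU} at $p=p_n$. Otherwise let $b_n$ be an
extra symbol $*$. The \emph{guess} $b_n$ is a function of the pasts and of
$s_1,\dots,s_n$.

\begin{lemma}\label{LemCoup}
One can define $(\bY^0,b^0)$ and $(\bY^1,b^1)$ on a common probability space
so that the following hold.
\begin{itemize}
\item[\emph{(i)}] For $k=0,1$, the tuple
$(\bY^0_{\le0},\bY^1_{\le0},\bY^k,b^k)$ has the law that
$(\bY^0_{\le0},\bY^1_{\le0},\bY^k,b)$ has under the policy, given $\k=k$. In
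particular, each source has its original law and is independent of the past of
the other.
\item[\emph{(ii)}] For every $n$, the event
\[
G_n=\{b^0_t=b^1_t\text{ for all }t\le n,\ \text{ and }\ W_n^0=b_n^0=W_n^1\}
\]
has probability at least $\EE\,u(p_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on both pasts. Let $\mu_k$ be the law of $(\bY^k,b)$ given $\k=k$.
Identify a word $w=(w_1,\dots,w_n)$ with the event that the guesses begin
with $w$.

The two laws of $b$ have a coupling in which, for every $w$, both sequences
begin with $w$ with probability $\min_k\mu_k(w)$. This is the usual maximal
agreement coupling. To construct it for sequences of finite length $M$, first
match equal sequences as far as possible, then match the remaining mass among
sequences that share their first $M-1$ letters, and so on. Then let
$M\to\infty$ along a subsequence. Given $b^0$ and $b^1$, draw each $\bY^k$
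from $\mu_k(\cdot\mid b=b^k)$. This gives (i).

If $w_n\ne*$, then \eqref{EqU} and the concavity of the minimum give
\[
\EE\bigl[u(p_n)\one_w\bigr]\le
\min_k\mu_k(w)-\sum_{k=0,1}\mu_k\bigl(w\cap\{W_n^k\ne w_n\}\bigr).
\]
By the union bound, the right-hand side is at most the probability that $G_n$
occurs and $b^0$ begins with $w$. If $w_n=*$, the left-hand side is $0$. Sum
over $w$ and average over the pasts.
\end{proof}

\section{Proof of Theorem \ref{Thm1}}\label{SecP1}

\subsection{The Bernoulli Case}

Fix $N$. Draw $\tilde X_{\le0}$ independently of $X$, and proceed in blocks of
length $N$. At time $t=0,N,2N,\dots$, take a $\bar d$-optimal coupling of
$P^N_{X_{\le t}}$ and $P^N_{\tilde X_{\le t}}$. Draw $\tilde X_{(t,t+N]}$ from
this coupling, conditional on the true block $X_{(t,t+N]}$.

Given both histories up to $t$, the next block of $\tilde X$ has law
$P^N_{\tilde X_{\le t}}$. Hence $\tilde X$ is an imitation with foresight $N$.
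By the triangle inequality through $P^N$, each block contains at most
$2N\beta_N$ errors in expectation. Thus
\[
e(\d)\le2\beta_N\,\frac{N(1-\d)}{1-\d^N}\longrightarrow2\beta_N
\qquad(\d\to1^-).
\]
Lemmas \ref{LemMono} and \ref{LemImit} now give
\[
\Delta_\infty\le\omega(2rm\beta_N),\qquad
\Delta_{L+N}\le v_{L+N}-v_L+\omega(2rm\beta_N).
\]
The sequence $(v_L)$ is bounded and non-decreasing, so $v_{L+N}-v_L\to0$ as
$L\to\infty$. By (F1), $\beta_N$ can be made arbitrarily small. This proves
part (a).

\subsection{The Plan of the Proof of Part (b)}

Part (b) rests on the following statement about couplings.

\begin{proposition}\label{Prop1}
Let $a>0$. Suppose that for all $r,m$ there are $N\ge m$ and jointly
distributed processes $\bY,\bY'$, each consisting of $r$ independent copies of
$X$, such that $\bY'$ is independent of $\bY_{\le0}$ and
\[
\frac1N\sum_{t=m}^N\PP\bigl(\bY_{(t-m,t]}=\bY'_{(t-m,t]}\bigr)\ge a.
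\]
Then $X$ is a $B$-process.
\end{proposition}

To deduce part (b), suppose that $\limsup_{\d\to1^-}\Psi_\infty(\d)>\e$ in
every source problem. A discounted payoff is an average of the $N$-stage mean
payoffs, with weights $(1-\d)^2N\d^{N-1}$. The weight of any bounded set of
values of $N$ vanishes as $\d\to1^-$. So in each $\cS(r,m)$ there are policies
whose $N$-stage mean payoff exceeds $\e$, with $N$ arbitrarily large. By Lemma
\ref{LemCoup}, the hypothesis of Proposition \ref{Prop1} holds with $a=\e/2$,
and $X$ is a $B$-process. Since $\Psi_L\le\Psi_\infty$ and $\Phi_L\equiv1$,
part (b) follows.

The rest of this section proves the proposition.

\subsection{Good Measures}

For $Q\in\Delta(A^n)$ and $i\le n$, let $\bar Q^i$ be the law of a subword of
length $i$, taken at a uniformly chosen position from a word with law $Q$.
Call $Q$ \emph{$\ell$-good} if
\[
n\ge\ell,\qquad H(Q)\ge n(h-1/\ell),\qquad
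\|\bar Q^i-P^i\|\le1/\ell\quad\text{for all }i\le\ell.
\]
Let $D_\ell$ be the supremum of $\bar d(Q,Q')$ over all pairs of $\ell$-good
measures of equal length. The sequence $(D_\ell)$ is non-increasing, and we
denote its limit by $D$.

\begin{lemma}\label{LemGood}
For all $\ell$ and $\eta>0$ there is $\gamma>0$ such that the following holds
for all large $m$. If $R$ is a random element of $\Delta(A^m)$ with
$\|\EE R-P^m\|\le\gamma$ and $\EE H(R)\ge m(h-\gamma)$, then $R$ is
$\ell$-good with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
For large $m$, the ergodic theorem and the Shannon--McMillan theorem provide a
set $T\subset A^m$ with $P^m(T)\ge1-\gamma$ and $\log|T|\le m(h+\gamma)$, in
which every word has its empirical $i$-block law within $\gamma$ of $P^i$ for
all $i\le\ell$.

Put $\zeta=R(A^m\setminus T)$. Then $\EE\zeta\le2\gamma$ and
$\|\bar R^i-P^i\|\le\gamma+\zeta$. For large $m$ the variable
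\[
h+2\gamma+\zeta\log|A|-H(R)/m
\]
is non-negative. It dominates $h-H(R)/m$, and its mean is at most
$(3+2\log|A|)\gamma$. Apply Markov's inequality to this variable and to
$\zeta$, with $\gamma$ small.
\end{proof}

\begin{lemma}\label{LemPred}
Fix $N$ and a Lipschitz function $\varphi$ on $\Delta(A^N)$. Let $Y$ have an
$\ell$-good law $Q\in\Delta(A^n)$, and let $R_t$ be the law of $Y_{(t,t+N]}$
given $Y_{(0,t]}$. Then, uniformly in $Q$,
\[
\frac1n\sum_{t=0}^{n-N}\EE\,\varphi(R_t)\longrightarrow\EE\,\varphi(P_x^N)
\qquad(\ell\to\infty).
\]
\end{lemma}

\begin{proof}
Fix $q$. Let $T$ be uniform on $\{q,\dots,n-N\}$ and independent of $Y$. Let
$\hat R$ be the law of $Y_{(T,T+N]}$ given only the word $Y_{(T-q,T]}$. The
word $Y_{(T-q,T+N]}$ has law $\bar Q^{q+N}$, which tends to $P^{q+N}$. Hence
\[
\EE\,\varphi(\hat R)\longrightarrow
\EE\,\varphi\bigl(\PP(X_{(0,N]}\in\cdot\mid X_{(-q,0]})\bigr).
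\]
The expected relative entropy of $R_T$ with respect to $\hat R$ equals
$\EE H(\hat R)-\EE H(R_T)$. By the chain rule,
$\EE H(R_T)\ge NH(Q)/n-o(1)$. So the upper limit of this relative entropy is
at most
\[
H\bigl(X_{(0,N]}\mid X_{(-q,0]}\bigr)-Nh,
\]
which tends to $0$ as $q\to\infty$. Pinsker's inequality and the martingale
convergence theorem conclude the proof.
\end{proof}

\subsection{A Partial Coupling of Any Two Good Measures}

\begin{claim}\label{ClaimPartial}
Assume the hypothesis of Proposition \ref{Prop1}, and fix $m$. For all large
$\ell$, any two $\ell$-good measures $Q,Q'\in\Delta(A^n)$ have a coupling
$(Y,Y')$ with
\[
\frac1n\sum_{t=m}^n\PP\bigl(Y_{(t-m,t]}=Y'_{(t-m,t]}\bigr)\ge\frac{2a^2}{3}.
\]
\end{claim}

\begin{proof}
Choose $r$ with $1/\sqrt r\le a^2/4$, and take $N,\bY,\bY'$ from the
hypothesis. For $m\le t\le N$ let $F_t=\{\bY_{(t-m,t]}=\bY'_{(t-m,t]}\}$ and
$a_t=\PP(F_t)$. By the Cauchy--Schwarz inequality,
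$\frac1N\sum_ta_t^2\ge a^2$.

For $R\in\Delta(A^N)$ and a coupling $(U,V)$ of $R$ and $P^N$, write
$f_t(V)=\PP(U_{(t-m,t]}=V_{(t-m,t]}\mid V)$. Define
\[
\varphi(R):=\min\ \frac1N\sum_{t=m}^N\EE\,\bigl(a_t-f_t(V)\bigr)^+,
\]
where the minimum is over these couplings. The function $\varphi$ is
$1$-Lipschitz, because the law of $U$ can be changed from $R$ to $R'$ by
altering $U$ on an event of probability $\|R-R'\|$.

\emph{Step 1: gluing.} Given $R$ and $R'$, take minimizing couplings $(U,V)$
and $(U',V)$, with $U$ and $U'$ independent given $V$. For $f,f'\in[0,1]$ we
have $ff'\ge a_t^2-(a_t-f)^+-(a_t-f')^+$. Therefore
\begin{equation}\label{EqGlue}
\frac1N\sum_{t=m}^N\PP\bigl(U_{(t-m,t]}=U'_{(t-m,t]}\bigr)
\ge a^2-\varphi(R)-\varphi(R').
\end{equation}

\emph{Step 2: passing to one copy.} Let $Y^i$ and $Y'^i$ be the coordinates of
$\bY$ and $\bY'$. The variables $\xi_i=(Y^i_{\le0},Y'^i_{(0,N]})$, $i\le r$,
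are independent. So the variables $\PP(F_t\mid\xi_i)-a_t$ are projections of
$\one_{F_t}-a_t$ onto mutually orthogonal subspaces of $L^2$. By Bessel's
inequality their second moments sum to at most $1/4$. Hence some $i$ satisfies
\[
\frac1N\sum_{t=m}^N\EE\,\bigl|\PP(F_t\mid\xi_i)-a_t\bigr|\le\frac1{2\sqrt r}.
\]
Given $Y^i_{\le0}=x$, the pair $(Y^i_{(0,N]},Y'^i_{(0,N]})$ is a coupling of
$P_x^N$ and $P^N$, and for this coupling $f_t\ge\PP(F_t\mid\xi_i)$. Thus
\begin{equation}\label{EqPhi}
\EE\,\varphi(P_x^N)\le\frac1{2\sqrt r}\le\frac{a^2}8.
\end{equation}

\emph{Step 3: concatenation.} Let $R_t$ and $R'_t$ be the conditional laws of
Lemma \ref{LemPred} for $Q$ and $Q'$. By that lemma and \eqref{EqPhi}, there
is a residue class modulo $N$ over which the terms
$\EE\varphi(R_t)+\EE\varphi(R'_t)$, $0\le t\le n-N$, sum to at most
$\frac nN(a^2/4+o(1))$.

Generate $Y$ and $Y'$ from left to right. For each $t$ in that class, couple
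the blocks $(t,t+N]$ by applying Step 1 to $R_t$ and $R'_t$. Fill in the two
incomplete end blocks from their conditional laws. By \eqref{EqGlue}, the
expected number of agreeing windows is at least $n(3a^2/4-o(1))$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop1}}

We first show that $D=0$. Fix $\eta>0$ and $\ell_0$ with
$D_{\ell_0}\le D+\eta$. Take $\gamma$ from Lemma \ref{LemGood} for
$(\ell_0,\eta)$. Fix $m$ large enough for that lemma, with $\gamma m>\log2$.
Let $Q,Q'\in\Delta(A^n)$ be $\ell$-good, and let $(Y,Y')$ be the coupling of
Claim \ref{ClaimPartial}. Below, $o(1)$ refers to $\ell\to\infty$.

Draw an independent offset $\tau$ uniformly from $\{0,\dots,m-1\}$. Put
$k=\lfloor n/m\rfloor-1$, and consider the blocks
$B_i=(\tau+(i-1)m,\tau+im]$ for $i\le k$. Let
$F=\{i:Y_{B_i}=Y'_{B_i}\}$, and let $\iota$ be an independent uniform index
in $\{1,\dots,k\}$. For large $\ell$ we have $\PP(\iota\in F)\ge a^2/2$. Also,
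the law of $Y_{B_\iota}$ is within $o(1)$ of $P^m$.

Order the blocks by listing first those in $F$ and then the others, each group
from left to right. Let $R_i$ be the law of $Y_{B_i}$ given $\tau$, $F$, and
the blocks of $Y$ that precede $B_i$ in this order. Define $R'_i$ likewise.
Then $\EE R_\iota$ is the law of $Y_{B_\iota}$. The set $F$ takes at most
$2^k$ values, so the chain rule gives
\[
\sum_{i\le k}\EE H(R_i)=H(Y_{B_1},\dots,Y_{B_k}\mid\tau,F)
\ge H(Q)-2m\log|A|-k\log2.
\]
Thus $\EE H(R_\iota)\ge mh-\log2-o(1)$. By Lemma \ref{LemGood}, for large
$\ell$ the measure $R_\iota$ is $\ell_0$-good with probability at least
$1-\eta$. The same holds for $R'_\iota$.

Now build a new coupling. Keep $\tau$, $F$, and the common values of the
blocks in $F$. Redraw the other blocks in order, each time from a
$\bar d$-optimal coupling of $R_i$ and $R'_i$. Finally, draw the fewer than
$2m$ remaining coordinates from their conditional laws. The laws of
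$(\tau,F,Y)$ and of $(\tau,F,Y')$ are unchanged. So this is again a coupling
of $Q$ and $Q'$, and the above probabilities of being good still apply.
Therefore
\[
\bar d(Q,Q')\le(1-a^2/2)(D+\eta)+2\eta+2m/n.
\]
Take the supremum over $Q,Q'$, let $\ell\to\infty$, and then let $\eta\to0$.
We obtain $D\le(1-a^2/2)D$, that is, $D=0$.

Lemma \ref{LemGood} also applies to $R=P^m$, and to $R=P_x^m$, for which
$\EE R=P^m$ and $\EE H(R)=mh$. Hence
$\limsup_m\beta_m\le D_\ell+\eta$ for all $\ell$ and all $\eta\in(0,1)$. So
$\beta_m\to0$, and $X$ is a $B$-process by (F1). \qed

\section{Proof of Theorem \ref{Thm2}}\label{SecP2}

Let $x=X_{\le0}$, and draw an independent past $\tilde X_{\le0}=y$. Draw the
future of $\tilde X$ from a coupling of $P_x$ and $P_y$ that is optimal in the
definition of $d(\d)$, conditional on the true future. This is an imitation
with infinite foresight and with $e(\d)=d(\d)$. Lemma \ref{LemImit} gives the
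upper bound.

Now consider $\cS(1,1)$, where $\Phi_\infty\equiv1$. Let $x$ and $y$ be the
pasts of the two sources. For any policy, Lemma \ref{LemCoup} yields couplings
of $P_x$ and $P_y$ with $\PP(Y_n^0=Y_n^1)\ge\EE\,u(p_n)$. Hence
$\Psi_\infty(\d)\le1-d(\d)$.

Conversely, take an optimal coupling $(\tilde Y,Y^1)$ of $P_x$ and $P_y$. Let
the sender send $Y_n^0$ if $\k=0$ and $\tilde Y_n$ if $\k=1$. Given the pasts,
the signals have law $P_x$ in both cases, so the belief about $\k$ stays
uniform. Therefore
\[
\EE\,u(p_n)\ge1-2\,\PP(s_n\ne Y_n^\k)=1-\PP(\tilde Y_n\ne Y_n^1),
\]
and $\Psi_\infty(\d)\ge1-d(\d)$. \qed

\section{Proof of Theorem \ref{Thm3}}\label{SecP3}

The process carries hidden labels at infinitely many time scales. Each label
leaves sparse traces, at places that are specified only \emph{later}, by a
label of the scale below. A sender with enough foresight can alter these
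traces cheaply. A sender with bounded foresight learns too late where they
are. The device resembles delayed key disclosure in broadcast authentication
\cite{Perrig}.

\subsection{The Construction}

Let $c_0$ be a large integer. Put $c_j=3^jc_0$ and $n_j=2^{c_j}$, so that
$n_{j+1}=n_j^3$. Independently for each level $j\ge0$, take a stationary
renewal process of \emph{markers}, with gaps equal to $n_j$ or $n_j+1$ with
equal probabilities. Give each marker an independent \emph{key}, which is a
uniformly chosen subset of $\{1,\dots,n_j\}$ of size $c_j$.

If $s$ is the last level-$j$ marker at or before $t$, the \emph{label}
$\Lambda_j(t)$ consists of $t-s$ and the key of $s$. The process $\Lambda_j$
is an irreducible aperiodic Markov chain on a finite set $\Sigma_j$, and
$\log|\Sigma_j|=O(c_j^2)$.

Choose maps $C_j:\Sigma_{j+1}\to\{0,1\}^{n_j}$ such that the words of distinct
labels differ in at least $n_j/4$ places. For large $c_0$ a greedy choice
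works, since a Hamming ball of radius $n_j/4$ contains at most a share
$e^{-n_j/8}$ of all words.

For each $i$ in its key, a level-$j$ marker $s$ \emph{claims} the site
$s-n_j-i$, and proposes for it the $i$-th bit of $C_j(\Lambda_{j+1}(s))$.
Distinct markers of one level claim distinct sites. A given site is claimed at
level $j$ with probability at most $c_j/n_j$, so almost surely it is claimed
at finitely many levels. Let $B_t$ be the bit proposed by the highest level
that claims $t$, and let $B_t=0$ if $t$ is unclaimed.

Let $(\xi_t)$ be independent \emph{noise} bits with $\PP(\xi_t=1)=1/64$, and
set
\[
X_t=\bigl(\Lambda_0(t),\,B_t\oplus\xi_t\bigr).
\]
By (F2), each $\Lambda_j$ is a coding of an i.i.d.\ sequence. The levels and
the noise are independent, so $X$ is a $B$-process.

We write $T_j(t)$ for the set of sites claimed by the last level-$j$ marker at
or before $t$. It is determined by $t$ and $\Lambda_j(t)$, and is contained in
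$(t-4n_j,t]$.

\subsection{Two Properties of the Traces}

Consider an arbitrary coupling of two copies of the whole construction, the
second one marked with primes. Call a time $t$ \emph{$j$-exceptional} if
\[
\Lambda_j(t)=\Lambda'_j(t),\qquad\Lambda_{j+1}(t)\ne\Lambda'_{j+1}(t),
\]
and $X$ and $X'$ differ at fewer than $c_j/16$ sites of $T_j(t)$.

\begin{claim}\label{ClaimTrace}
In every interval of length $n_j^2$, the expected share of $j$-exceptional
times is at most $\e_j:=Ce^{-c_j/2048}$, where $C$ is an absolute constant.
\end{claim}

\begin{proof}
Extend the interval by $n_j$ sites to the left, and call the result $I$. For a
time $t$ in the original interval, discard the following three events.
\begin{itemize}
\item One of the copies has a level-$(j+1)$ marker in $I$. This has
probability at most $4/n_j$.
\item In one of the copies, a site of its set $T_j(t)$ is also claimed at a
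higher level. This has probability at most $2c_j\sum_{i>j}c_i/n_i$.
\item In one of the copies, the noise equals $1$ on at least $c_j/32$ sites of
its set $T_j(t)$. By Hoeffding's inequality, this has probability at most
$2e^{-c_j/2048}$.
\end{itemize}
Suppose that $t$ is $j$-exceptional and that none of these events occurs. The
two copies then share their last level-$j$ marker $s\in I$ and its key, and
$\Lambda_{j+1}(s)\ne\Lambda'_{j+1}(s)$. Moreover, the key contains fewer than
$c_j/8$ of the places at which the two code words differ. Call such a marker a
\emph{collision}.

In the absence of level-$(j+1)$ markers, the path of $\Lambda'_{j+1}$ on $I$
is one of at most $|\Sigma_{j+1}|$ fixed paths $\lambda$. Let $M_\lambda$
count the level-$j$ markers of the first copy in $I$ that would be collisions
with $\lambda$ in place of $\Lambda'_{j+1}$. There are at most $n_j+1$ markers
in $I$. Given their positions and $\Lambda_{j+1}$, their keys are independent.
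By Hoeffding's inequality for sampling without replacement, each marker is
counted with probability at most $e^{-c_j/32}$. Therefore
\[
\EE\max_\lambda M_\lambda\le\log\sum_\lambda\EE\,e^{M_\lambda}
\le\log|\Sigma_{j+1}|+2(n_j+1)e^{-c_j/32}.
\]
A collision accounts for at most $n_j+1$ times $t$. Dividing by $n_j^2$ and
adding the three probabilities above proves the claim.
\end{proof}

Fix $c_0$ so large that $\sum_j(\e_j+2^{1-c_j})\le1/100$. This completes the
choice of $X$. Now fix a finite $L$, and put $\rho=2^{-450}/(L+1)$.

\begin{claim}\label{ClaimBlind}
Let $\cE$ be a random set of times such that each event $\{v\in\cE\}$ is
determined by $X_{\le v+L}$ and by a random variable independent of the
construction. Then for all $j$ and $t$,
\[
\PP\Bigl(|\cE\cap(t-4n_j,t]|\le4\rho n_j\ \text{ and }\
|\cE\cap T_j(t)|\ge c_j/32\Bigr)\le2^{-c_j}.
\]
\end{claim}

\begin{proof}
If $n_j<2L$, then $4\rho n_j<1$ and the event is empty. Assume that
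$n_j\ge2L$. Let $s$ be the last level-$j$ marker at or before $t$. Condition
on all the markers, and on all the keys except that of $s$. Then $T_j(t)$ is a
uniform subset of size $c_j$ of the window $V=[s-2n_j,s-n_j)$. The set
$\cE\cap V$ depends on $X$ only through the times before $s-n_j/2$.

Changing the key of $s$ affects the bits $B_v$ at the old and new claimed
sites, of which there are at most $2c_j$. If $j\ge1$, it also affects the bits
proposed by level-$(j-1)$ markers from $s$ on. These lie at sites
$v\ge s-2n_{j-1}\ge s-n_j/2$. If $j=0$, it affects the first coordinate of $X$
from time $s$ on. Nothing else changes.

Because of the noise, the law of $\cE\cap V$ under one key is therefore at
most $64^{2c_j}$ times its law under any other key. So the joint law of
$T_j(t)$ and $\cE\cap V$ is at most $2^{12c_j}$ times the product of its
marginals. Under the product law, the event in the claim has probability at
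most $2^{c_j}(4\rho)^{c_j/32}\le2^{-13c_j}$.
\end{proof}

\subsection{The Deduction of Theorem \ref{Thm3}}

Let $J$ be large, and put $N=n_{J-1}^2$ and $\d=1-1/N$. Then $N$ is a multiple
of $n_j^2$ for each $j<J$. An interval of length $N$ contains a level-$J$
marker with probability at most $1/n_{J-1}$. Below, $o(1)$ refers to
$J\to\infty$.

\emph{The past nearly determines the level-$J$ label.} Take two copies of the
construction that share $X_{\le0}$ and are conditionally independent given it.
If $t\le0$ and $\Lambda_J(t)\ne\Lambda'_J(t)$, then $t$ is $j$-exceptional for
some $j<J$. Claim \ref{ClaimTrace}, applied within $(-N,0]$, gives
$\PP(\Lambda_J(0)\ne\Lambda'_J(0))\le1/100+o(1)$. Let $\hat\Lambda(x)$ be a
most likely value of $\Lambda_J(0)$ given the past $x$. Since
$\max_\lambda p_\lambda\ge\sum_\lambda p_\lambda^2$ for every probability
vector,
\begin{equation}\label{EqPast}
\PP\bigl(\Lambda_J(0)\ne\hat\Lambda(X_{\le0})\bigr)\le1/100+o(1).
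\end{equation}

\emph{The two sources have different labels.} Consider a policy with foresight
$L$ in $\cS(1,1)$ that earns $1-\eta$ against the informed receiver. Take the
coupling of Lemma \ref{LemCoup}, and write $X=Y^0$ and $X'=Y^1$. Attach to
each of them the underlying markers, keys and noise, drawn from their
conditional law given that process.

The first copy is independent of $X'_{\le0}$. So $\Lambda_J(0)$ equals
$\hat\Lambda(X'_{\le0})$ with probability at most $1/n_J$. Together with
\eqref{EqPast} for the second copy, this yields
\begin{equation}\label{EqDiffer}
\frac1N\sum_{t=1}^N\PP\bigl(\Lambda_J(t)\ne\Lambda'_J(t)\bigr)
\ge\frac{99}{100}-o(1).
\end{equation}

\emph{A good policy would make the labels agree.} Let
\[
\cE=\{v\ge1:b_v^0\ne X_v\},\qquad\cE'=\{v\ge1:b_v^1\ne X'_v\}.
\]
By Lemma \ref{LemCoup}(i), Claim \ref{ClaimBlind} applies to $\cE$ in the
first copy and to $\cE'$ in the second. If $v\in\cE\cup\cE'$, then $G_v$
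fails. Since $\d^{n-1}\ge1/3$ for $n\le N$, Lemma \ref{LemCoup}(ii) shows that
$G_v$ fails for an expected share of at most $3\eta$ of the times $v\le N$.

Call $t\le N$ \emph{regular} if $G_t$ occurs and
$|(\cE\cup\cE')\cap(t-v,t]|\le\rho v$ for all $v\ge1$. The times that violate
the second condition can be covered, greedily from the right, by disjoint
intervals in which $\cE\cup\cE'$ has density above $\rho$. So the expected
share of irregular times is at most $6\eta/\rho$.

Let $t>4n_{J-1}$ be regular, and suppose that $\Lambda_J(t)\ne\Lambda'_J(t)$.
The event $G_t$ implies that $\Lambda_0(t)=\Lambda'_0(t)$. So for some $j<J$
the labels agree at level $j$ and differ at level $j+1$. Either $t$ is
$j$-exceptional, or $X$ and $X'$ differ on at least $c_j/16$ sites of
$T_j(t)=T'_j(t)\subset[1,t]$. The guesses agree up to $t$, so each such site
lies in $\cE$ or in $\cE'$. In the second case, therefore, the event of Claim
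\ref{ClaimBlind} occurs in one of the copies. The two claims now give
\[
\frac1N\sum_{t=1}^N\PP\bigl(\Lambda_J(t)\ne\Lambda'_J(t)\bigr)
\le\frac{6\eta}\rho+\frac1{100}+o(1).
\]
Comparing with \eqref{EqDiffer}, we get $\eta\ge\rho/10$ for all large $J$ and
all policies. Since $\Phi_L\equiv1$, it follows that
$\Delta_L\ge\rho/10>0$. \qed

\section{Proof of Theorem \ref{Thm4}}\label{SecP4}

\subsection{A Reduction}

Player 1 loses nothing by ignoring the actions of Player 2. To see this, take
a strategy $\sigma$. Let $\tau$ be the pure reply, defined recursively, that
minimizes the conditional expected payoff of each current stage. Player 1 has
all the information of Player 2, so she can compute the actions of $\tau$ and
feed them to $\sigma$ in place of the actual ones. Against the resulting
strategy, stage-by-stage minimization is a best reply. It yields the payoff of
$(\sigma,\tau)$, which is at least what $\sigma$ guarantees. From now on we
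consider only strategies that ignore the actions of Player 2.

\subsection{The Deduction of Theorem \ref{Thm4}}

It suffices to establish Lemmas \ref{LemMono} and \ref{LemImit} for games, and
to show that each source game has the values of the corresponding source
problem.

\emph{Lemma \ref{LemMono}.} Against an uninformed opponent, a strategy
guarantees the stage payoffs
\[
a_n=\EE\min_{j\in J}\EE\bigl[G(\theta_n,i_n,j)\mid i_1,\dots,i_{n-1}\bigr].
\]
Suppose that Player 1 runs it as if it had started $t$ stages earlier, and
keeps the fictitious actions to herself. By stationarity and Jensen's
inequality, she gets at least $a_{n+t}$ at stage $n$. The rest of the proof is
unchanged.

\emph{Lemma \ref{LemImit}.} Player 1 applies a strategy $\sigma$ to
$(Z,\tilde\bX)$, which is independent of $\bX_{\le0}$. Conditional on
$\bX_{\le0}$, a strategy of the informed opponent is a strategy of the
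uninformed one. So the payoff evaluated at the fictitious states is at least
what $\sigma$ guarantees against the latter. The true payoff differs from it
by at most $\max G-\min G$ times the left-hand side of \eqref{EqMismatch}.

\emph{The source games.} Regard the actions of Player 1 as signals. A best
reply selects, for each announcement, the source that is more likely after
that announcement. The conditional stage payoff is then $0$ after a pass, and
\[
2\min_kp_n(\k=k)-2p_n(W^\k\ne b)
\]
after an announcement $b$. In both cases it is at most $u(p_n)$.

Conversely, given a signaling policy, let Player 1 announce the guess $b_n$,
defined from the posterior of the relevant receiver, and pass when $b_n=*$.
Given the signals and the opponent's initial information, her stage payoff is
at least $u(p_n)$, whatever Player 2 does. Both translations preserve
foresight. Hence the source game and the source problem have the same $\Phi_L$
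and the same $\Psi_L$. \qed

\appendix
\section{Case Studies}\label{AppA}

\headings{Ergodic Markov chains.}
Let $X$ be an irreducible aperiodic finite Markov chain, for instance an
i.i.d.\ sequence. Run an independent stationary copy until the first time
$T\ge0$ at which it meets $X$, and let it follow $X$ afterwards. This is an
imitation with foresight $0$, and $e(\d)\le(1-\d)\,\EE T$. By Lemma
\ref{LemImit}, $\Delta_L=0$ for every $L$ and every problem. This explains why
foresight plays no role in \cite{MP,Sh}.

\headings{A periodic chain.}
Let $X$ alternate between two symbols, with a uniform phase. This is the chain
for which the trajectories stay apart in \cite[Appendix A]{Sh}. Here
$d(\d)=1/2$. In $\cS(r,m)$ the two sources have the same phases with
probability $2^{-r}$, and then silence earns $1$. Otherwise their news never
coincide. By Lemma \ref{LemCoup}, $\Psi_L\equiv2^{-r}$. So the number of
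copies in Theorem \ref{Thm1}(b) must in general grow as $\e\to0$.

\headings{Random walk in random scenery.}
Color the integers by independent fair bits. Let $X_n$ record the $n$-th step
of an independent two-sided simple random walk, together with the color at its
current position. This four-valued process has a trivial tail
\cite{Meilijson}. Consequently, for every $m$,
\[
\EE\,\bigl\|P_x(X_{(n,n+m]}\in\cdot)-P^m\bigr\|\longrightarrow0
\qquad(n\to\infty).
\]
So if the sender stays silent, the beliefs of the two receivers merge in every
problem built on $X$. However, Kalikow \cite{Kalikow} proved that $X$ is not a
$B$-process. Theorem \ref{Thm1}(b) therefore provides problems in which a
patient sender earns $1$ against the uninformed receiver and at most $\e$
against the informed one.

\end{document}
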